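# The cost of sparse neuronal activity imaging in large random linear networks: asymptotic optimality of "shotgun" sampling and an inverse-cube law near instability

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a large random network can be reconstructed from $T$ frames, each showing a fraction $p$ of its neurons. The network is linear, with unit Gaussian noise and independent Gaussian weights of gain $g<1$. Accuracy is measured by the local minimax mean squared error per weight, as first the recording length and then the network size tend to infinity. We prove that no imaging protocol, even one that chooses every frame adaptively, improves to leading order on uniformly random "shotgun" sampling. We give a formula for the optimal error and show that it lies within absolute constant factors of $1/\big(Tp^2[(1-g)^2+p]\big)$. The familiar inverse-square dependence on $p$ therefore becomes an inverse cube when $1-g\le\sqrt p$. The optimal error stays bounded as $g\to1$, whereas that of the usual covariance estimator diverges. At weak coupling, the optimal error decreases with the coupling strength.

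**Keywords** Functional connectivity · Shotgun sampling · Adaptive experimental design · Minimax lower bounds · Random networks

## 1 Introduction

Imaging experiments rarely see a whole neuronal circuit at once, and the neurons left out distort the connectivity inferred among the others. Shotgun sampling (Turaga et al. 2013; Soudry et al. 2015) addresses this by changing the imaged subset over time and fitting one model to all the partial views. The price is a longer experiment.

Mishchenko (2016) gave conditions for the consistency of this approach and estimated its price. For a weakly correlated linear network in which each of $T$ frames shows a random fraction $p$ of the neurons, his Eq. (28) gives

$$\operatorname{var}(\hat w_{ij})\approx\frac{1+(1-p)|W_i|^2}{p^2T},\tag{1}$$

where $W_i$ is the vector of input weights of neuron $i$. The calculation treats input-output pairs of frames as independent samples. He concluded that the imaging time grows as $p^{-2}$ and increases with the coupling strength. He also asked whether other imaging strategies converge at a different speed.

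The closest rigorous bounds we know are those of Dalle and De Castro (2022), following Rao et al. (2017). For independent sampling, their upper and lower minimax bounds both give a squared error proportional to $1/(p^2T)$. They require the sampling to be independent of the activity, and they assume $\|W\|\le\vartheta<1$. As $\vartheta\to1$, their upper bound diverges and their lower bound vanishes. For a random network of gain $g$, the norm assumption already fails when $g>1/2$. Simeon (2026) studies the complementary question of which coverage patterns make a linear network identifiable.

In this paper we find the best achievable error, over all protocols and estimators, in the standard Gaussian ensemble of linear networks with any gain $g<1$. Random sampling attains it, including the leading constant. Its order is

$$\frac{1}{T\,p^2\,[(1-g)^2+p]}.\tag{2}$$

Since $|W_i|^2\approx g^2$ in this ensemble, Eq. (1) never predicts more than about $2/(p^2T)$. Equation (2) shows that near instability every protocol needs longer by a factor of order $1/p$. This regime matters because cortical recordings have been interpreted as coming from nearly unstable random networks (Dahmen et al. 2019). All results concern the local minimax error with $T\to\infty$ first, and then $N\to\infty$ at fixed $p$ and $g$, where $N$ is the number of neurons.

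The main step is to show that a large family of weighted traces of the Fisher information has the same leading value for every adaptive protocol. Several ideas used with it are borrowed. Certifying a design by a weighted trace is the equivalence principle of optimal design (Kiefer 1974). Gill and Massar (2000) combined a trace bound with the van Trees inequality to limit adaptive quantum measurements. That a randomly subsampled inverse behaves like a ridge-regularized inverse is known for determinantal sampling and for free sketches (Mutný et al. 2020; LeJeune et al. 2024). We prove the space-time version that we need.

Section 2 sets up the model and the tools. Section 3 gives the optimal error, its scaling, and a comparison with the covariance estimator. Section 4 discusses the results, and the longer proofs are in the appendices.

## 2 Materials and methods

### 2.1 The linear model of neuronal activity

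The activity of $N$ neurons is the stationary solution of

$$X_t=WX_{t-1}+\epsilon_t,\qquad t\in\mathbb Z,\tag{3}$$

with independent $\epsilon_t\sim\mathcal N(0,I)$. The entries of $W$ are drawn once, independently from $\mathcal N(0,g^2/N)$, with $0<g<1$. All $N^2$ of them are to be estimated.

We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $|A|$ for the Frobenius norm, and $\|A\|$ for the operator norm. The symbol $\operatorname{Tr}$ denotes the trace of an operator on the $N^2$-dimensional space of matrices, and $\oint$ denotes the average over $|z|=1$.

The covariances $\Sigma_\ell=E[X_{t+\ell}X_t^\top]$ satisfy

$$\Sigma:=\Sigma_0=\sum_{j\ge0}W^j(W^j)^\top\succeq I,\qquad \Sigma_\ell=W^\ell\Sigma=\Sigma_{-\ell}^\top\quad(\ell\ge0).$$

The spectral density is $\Phi(z)=[(z-W)^*(z-W)]^{-1}$, so that $\Sigma_\ell=\oint z^\ell\Phi$. A dot denotes the derivative with respect to $W$ in a direction $H$, and we set $\mathcal D_\ell H=\dot\Sigma_\ell$. Differentiating $\Sigma_1=W\Sigma$ gives

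$$H\Sigma=\mathcal D_1H-W\mathcal D_0H=\oint(z-W)\dot\Phi.\tag{4}$$

The constants $K<\infty$ and $r\in(0,1)$ depend only on $p$ and $g$, while $c>0$ is absolute. All three may change from line to line.

### 2.2 Imaging protocols and the estimation error

Fix $0<p<1$ and let $k=\lfloor pN\rfloor$. In frame $t=1,\dots,T$, a *protocol* observes $X_t$ on a set $S_t$ of at most $k$ neurons. The set may depend on all earlier observations and on an independent random seed, which counts as part of the data. Extra observations can be ignored, so we assume $|S_t|=k$. The *random protocol* draws the sets independently and uniformly.

The optimal error per weight, multiplied by $T$, is

$$\mathcal E(W)=\lim_{\rho\to0}\ \liminf_{T\to\infty}\ \inf_{\text{protocol},\,\hat W}\ \sup_{|W'-W|\le\rho}\ \frac T{N^2}E_{W'}|\hat W-W'|^2.\tag{5}$$

We define $\mathcal E_{\rm rand}(W)$ in the same way, using the random protocol and $\limsup$. Thus $\mathcal E\le\mathcal E_{\rm rand}$. As usual in local minimax theory, the protocol and the estimator may be tuned to the centre $W$, but they do not know $W'$.

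### 2.3 Typical random networks

A *word* of length $d$ is a product $w=A_1B_1\cdots A_dB_d$, where each $A_j$ is a coordinate projection and each letter $B_j$ is $W$ or $W^\top$. Place the letters on a circle, with the projections in the gaps between them. Define

$$\varphi(w)=g^d\sum_\pi\ \prod_{\text{regions of }\pi}\frac1N\operatorname{tr}\prod_{j\in\text{region}}A_j.\tag{6}$$

Here $\pi$ runs over the pairings of the letters by non-crossing chords, each joining a $W$ to a $W^\top$. The regions are the pieces into which the chords cut the disc. This is the moment formula of free probability (Voiculescu 1991). We need it simultaneously for all choices of projections.

**Lemma 1** *There are $d_N\to\infty$ and $\eta_N\to0$ such that, with probability tending to one, $W$ lies in the open set $\Omega_N$ defined by:*

*(a) $\|W^\ell\|<(\ell+2)g^\ell$ for $1\le\ell\le d_N$;*

*(b) $|N^{-1}\operatorname{tr}w-\varphi(w)|<\eta_N$ for every word of length at most $d_N$.*

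*Proof* See Appendix A. □

From now on $N$ is large and $W\in\Omega_N$. Every $o(\cdot)$ refers to $N\to\infty$ and is uniform over $\Omega_N$, over protocols, and over $T$. Applying (a) at a fixed power $m$ with $(m+2)g^m\le1/2$, and using submultiplicativity, gives

$$\|W^\ell\|\le\min(\ell+2,\ Kr^\ell)\qquad\text{for all }\ell\ge0.\tag{7}$$

By (b), the normalized traces of polynomials in $W,W^\top$ converge on $\Omega_N$ to their limits in the Gaussian ensemble. Hence $N^{-1}\operatorname{tr}\Sigma\to(1-g^2)^{-1}$, and the following two known laws hold on $\Omega_N$.

First, for $|z|=1$ and $\kappa>0$, the singular value law of $z-W$ (Bai 1997) gives $N^{-1}\operatorname{tr}\Phi(\Phi+\kappa)^{-1}\to u$, where $u$ does not depend on $z$ and

$$u\,[\kappa+(1+g^2\kappa u)^2]=1+g^2\kappa u.\tag{8}$$

Second, for fixed $L$, the squared singular values of $(W/g)^L$ have the limiting Fuss–Catalan law $\mu_L$ (Alexeev et al. 2010). For $\gamma>0$, it satisfies

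$$h=\gamma(1-h)^{L+1},\qquad\text{where } h=\int\frac{\gamma x}{1+\gamma x}\,d\mu_L(x).\tag{9}$$

### 2.4 The likelihood of sparse observations

We use block operators on $\ell^2(\mathbb Z;\mathbb R^N)$, with blocks indexed by time. Let

$$(\mathbf Wx)_t=Wx_{t-1},\qquad \Lambda=(I-\mathbf W)^\top(I-\mathbf W),\qquad C=\Lambda^{-1}.$$

Then $C_{st}=\Sigma_{s-t}$ and $1/16\preceq C\preceq K$.

A *schedule* is a projection $\Pi=\operatorname{diag}(P_t)$, where $P_t$ projects onto a set of neurons $S_t$. Write $\Pi^\perp=I-\Pi$. Let $M=M(\Pi)$ be the inverse of $\Pi C\Pi$ on the observed sites, extended by zero. Let $Q=C-CMC$ be the conditional covariance of the activity given those sites. The Schur complement formula gives

$$Q=\Pi^\perp(\Pi^\perp\Lambda\Pi^\perp+\Pi)^{-1}\Pi^\perp,\qquad M=\Lambda-\Lambda Q\Lambda.\tag{10}$$

A *Bernoulli schedule* includes every site $(t,i)$ independently with probability $p$.

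**Lemma 2** *Let $\Pi,\Pi'$ be any schedules, and write $M=M(\Pi)$, $M'=M(\Pi')$.*

*(i) $\|M_{st}\|\le Kr^{|s-t|}$. If the schedules agree at all times $u$ with $|u-s|<n$, then $\|M_{st}-M'_{st}\|\le Kr^n$.*

*(ii) If $|S_u|=|S'_u|$ for all $u$, then $\operatorname{tr}\,a(M_{st}-M'_{st})=o(N)$ for each fixed monomial $a$ in $W,W^\top$. This is uniform in $s,t,\Pi,\Pi'$.*

*(iii) There is a constant $v=v(p,g)>0$ such that, for a Bernoulli schedule, $E\sum_{i\notin S_0}|(Q_{00})_{ii}-v|=o(N)$. Also $\sum_i|\Sigma_{ii}-(1-g^2)^{-1}|=o(N)$.*

*Proof* See Appendix A. □

For any protocol, the conditional densities of the successive frames multiply to the Gaussian density of the activity on the realized schedule. With $y=MX$, the score is therefore the matrix

$$V=\frac12\sum_{s,t}\mathcal D_{s-t}^*\,(y_sy_t^\top-M_{st}).\tag{11}$$

The Fisher information is the operator $\mathcal I_T$ with $\langle H,\mathcal I_TH\rangle=E\langle H,V\rangle^2$. By Eq. (7), $\|\mathcal D_\ell\|\le Kr^{|\ell|}$.

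## 3 Results

### 3.1 The optimal error over all imaging protocols

#### 3.1.1 The formula for the optimal error

Setting $u=p$ in Eq. (8) gives a quadratic equation for $\kappa$. Its only positive root is

$$\kappa=\frac{2(1-p)}{p\,(1-g^2+2g^2p+\beta)},\qquad\beta=\sqrt{(1-g^2)^2+4g^2p}.\tag{12}$$

With this $\kappa$ and $G(z)=(\Phi(z)+\kappa)^{-1}$, define a symmetric operator $\mathcal J$ and a number $R$ by

$$\langle H,\mathcal JH\rangle=\frac12\oint\operatorname{tr}(G\dot\Phi G\dot\Phi),\qquad R(W)=\frac1{N^2}\operatorname{Tr}\mathcal J^{-1}.\tag{13}$$

This $\mathcal J$ is the information per frame in a recording of all the neurons corrupted by white noise of variance $\kappa$.

**Theorem 1** *Fix $p,g\in(0,1)$. Uniformly on $\Omega_N$, and hence in probability over the network,*

$$\mathcal E(W)=R(W)+o(1)\qquad\text{and}\qquad\mathcal E_{\rm rand}(W)=R(W)+o(1).$$

The proof rests on three lemmas.

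#### 3.1.2 The Fisher information of an imaging protocol

**Lemma 3** $\ \dfrac1{32(1+\kappa)^2}\preceq\mathcal J\preceq K$.

*Proof* The upper bound follows from Eq. (7). For the lower bound, Eq. (4) gives $|H|^2=\oint\operatorname{tr}[\Sigma^{-1}H^\top(z-W)\dot\Phi]$. By the Cauchy–Schwarz inequality,

$$|H|^4\le2\langle H,\mathcal JH\rangle\oint\big|G^{-1/2}\Sigma^{-1}H^\top(z-W)G^{-1/2}\big|^2.$$

Now $(z-W)G^{-1}(z-W)^*\preceq1+16\kappa$, and $\oint\Sigma^{-1}G^{-1}\Sigma^{-1}=\Sigma^{-1}+\kappa\Sigma^{-2}\preceq1+\kappa$. The last integral is thus at most $16(1+\kappa)^2|H|^2$. □

Call an operator $Z=Z(W)$ *regular* if it can be approximated to any accuracy in operator norm, uniformly on $\Omega_N$ for large $N$, by a fixed finite linear combination of maps $H\mapsto aHb$ and $H\mapsto aH^\top b$. Here $a,b$ are monomials in $W,W^\top$. Sums, products, adjoints and uniform limits of regular operators are regular. So is each $\mathcal D_\ell$.

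For block operators $A,B$ with exponentially decaying blocks, define

$$\mathcal B(A,B)H=\frac12\sum_{s,t,u}\mathcal D_{-u}^*\big[A_{0s}\,(\mathcal D_{s-t}H)\,B_{tu}\big].\tag{14}$$

Its quadratic form is $\frac12\operatorname{tr}(A\dot CB\dot C)_{00}$. Thus $\mathcal J=\mathcal B(G,G)$, where $G$ also denotes the block operator $(C+\kappa)^{-1}=\Lambda(I+\kappa\Lambda)^{-1}$. A Neumann series for this inverse shows that $\mathcal J$ is regular. By Lemma 3 and a second Neumann series, so is $\mathcal J^{-1}$.

**Lemma 4** *Every protocol satisfies $\operatorname{Tr}\mathcal I_T\le KN^2T$. If $Z$ is regular, then any two protocols, adaptive or not, satisfy*

$$\operatorname{Tr}Z(\mathcal I_T-\mathcal I'_T)=T\cdot o(N^2).$$

**Lemma 5** *For the random protocol there is an operator $\mathcal I\succeq1/K$ such that $\|\mathcal I_T-T\mathcal I\|\le K$ and $|\mathcal I-\mathcal J|=o(N)$.*

*Proofs* See Appendix B. □

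#### 3.1.3 Proof of Theorem 1

*Lower bound.* Apply Lemma 4 with $Z=\mathcal J^{-2}$, comparing an arbitrary protocol with the random one. By Lemma 5, throughout $\Omega_N$,

$$\operatorname{Tr}\mathcal J^{-2}\mathcal I_T\le T\,[\operatorname{Tr}\mathcal J^{-1}+o(N^2)]+KN^2.\tag{15}$$

Fix $W$ and put $Z=\mathcal J(W)^{-1}$. Take $\rho$ so small that the ball of radius $\rho$ about $W$ lies in $\Omega_N$. Draw $W'$ from a smooth density $\lambda$ that is supported in this ball and has finite Fisher information. We may assume that $\hat W$ takes values in the ball.

Integration by parts gives $E\langle\hat W-W',Z(V+\nabla\log\lambda)\rangle=\operatorname{Tr}Z$, where $V$ is the score at $W'$. The Cauchy–Schwarz inequality then yields the van Trees bound (Gill and Levit 1995),

$$E|\hat W-W'|^2\ge\frac{(\operatorname{Tr}Z)^2}{E\operatorname{Tr}Z^2\mathcal I_T(W')+E|Z\nabla\log\lambda|^2}.$$

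Replacing $Z^2$ by $\mathcal J(W')^{-2}$ changes the trace in the denominator by at most $KN^2T\|Z^2-\mathcal J(W')^{-2}\|$. This norm tends to zero with $\rho$. Apply Eq. (15) at $W'$, let $T\to\infty$, and then let $\rho\to0$. Since $\operatorname{Tr}Z=N^2R$, we obtain

$$\mathcal E\ge\frac{R^2}{R+o(1)}\ge R-o(1).$$

*Upper bound.* Use the random protocol. In this part $N$ and $W$ are fixed, and the constants in $O(\cdot)$ may depend on them. Let $V$ be the score at $W$, and let $\mathcal I_\Pi$ be its covariance under $W$ given the schedule. Define $\psi(W')=T^{-1}E_{W'}[V\mid\Pi]$, so that

$$\langle H,\psi(W')\rangle=\frac1{2T}\operatorname{tr}\big[M\dot CM\,(C(W')-C(W))\big].$$

The derivative of $\psi$ at $W$ is $\mathcal I_\Pi/T$. Its second derivatives are bounded near $W$, uniformly in $T$ and $\Pi$.

Changing one frame changes $M$ by an operator of bounded rank and norm, and so changes $\mathcal I_\Pi$ by $O(1)$. The Efron–Stein inequality and Lemma 5 give $E|\mathcal I_\Pi/T-\mathcal I|^2=O(1/T)$.

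Fix $\varepsilon\in(0,1)$. Call a schedule good if $\|\mathcal I^{-1}\mathcal I_\Pi/T-\mathrm{Id}\|\le\varepsilon/2$. This fails with probability $O(\varepsilon^{-2}/T)$. For a good schedule and small $\rho$, the derivative of $\mathcal I^{-1}\psi$ is within $\varepsilon$ of the identity on the ball. The inverse of this map is therefore $(1-\varepsilon)^{-1}$-Lipschitz. By Kirszbraun's theorem it extends, with the same constant, to a map $\Psi$ on all matrices.

Set $\hat W=\Psi(\mathcal I^{-1}V/T)$ for good schedules, and $\hat W=W$ otherwise. In the first case,

$$|\hat W-W'|\le(1-\varepsilon)^{-1}\big|\mathcal I^{-1}(V/T-\psi(W'))\big|.$$

Under $W'$, the conditional variance of $\langle H,V\rangle$ is $\frac12\operatorname{tr}[(M\dot CMC(W'))^2]$. Hence the conditional covariance of $V$ is $\mathcal I_\Pi+O(\rho T)$. Uniformly on the ball,

$$T\,E_{W'}|\hat W-W'|^2\le(1-\varepsilon)^{-2}\big[\operatorname{Tr}\mathcal I^{-1}+O(\rho+1/T)\big]+O(\rho^2\varepsilon^{-2}).$$

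Let $T\to\infty$, $\rho\to0$ and $\varepsilon\to0$, in that order. This gives $\mathcal E_{\rm rand}\le N^{-2}\operatorname{Tr}\mathcal I^{-1}$. By Lemmas 3 and 5,

$$|\operatorname{Tr}\mathcal I^{-1}-\operatorname{Tr}\mathcal J^{-1}|\le KN|\mathcal I-\mathcal J|=o(N^2).\qquad\square$$

### 3.2 The dependence of the error on sparseness and gain

**Theorem 2** *There are absolute constants $c_1,c_2>0$ such that, for every fixed $p,g\in(0,1)$, with probability tending to one as $N\to\infty$,*

$$\frac{c_1}{p^2[(1-g)^2+p]}\le\mathcal E(W)\le\mathcal E_{\rm rand}(W)\le\frac{c_2}{p^2[(1-g)^2+p]}.$$

Near instability, a few slow directions carry a very large amount of information, so the unweighted trace of $\mathcal J$ gives no useful lower bound. We must show that a fixed proportion of the directions receives no such amplification. Define

$$\Gamma=\sum_{j\ge0}(W^j)^\top W^j,\qquad F=\oint\Phi^2=\sum_{\ell\in\mathbb Z}\Sigma_\ell\Sigma_\ell^\top.$$

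**Lemma 6** *There is an absolute constant $c$ such that, for every $g<1$, all large $N$ and all $W\in\Omega_N$, each of $\Gamma$, $\Sigma$ and $F$ has at least $N/2$ eigenvalues not exceeding $c$.*

*Proof* See Appendix C. □

*Proof of Theorem 2* We first estimate $\kappa$. Directly from Eq. (12),

$$1-g^2+2g^2p\le\beta\le2,\qquad\max\{(1-g)^2,p\}\le\beta^2\le4[(1-g)^2+p].$$

Thus $1-p\le p\beta\kappa\le2(1-p)$, and therefore $\frac12\le p\beta(1+\kappa)\le2$. By Theorem 1, it suffices to show that $R$ is within absolute constant factors of $(1+\kappa)^2$. Lemma 3 gives $R\le32(1+\kappa)^2$.

For the reverse bound, note that $G\preceq16/(1+\kappa)$ and that $\dot\Phi$ is the sum of $(z-W)^{-1}H\Phi$ and its adjoint. Hence

$$\langle H,\mathcal JH\rangle\le\frac{512}{(1+\kappa)^2}\oint|(z-W)^{-1}H\Phi|^2.$$

Let $ZH=\Gamma^{-1/2}HF^{-1/2}$. Summing over the standard basis of matrices gives

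$$\operatorname{Tr}Z\mathcal JZ\le\frac{512}{(1+\kappa)^2}\oint\big|(z-W)^{-1}\Gamma^{-1/2}\big|^2\,\big|F^{-1/2}\Phi\big|^2.$$

The first factor in the integrand is $\sum_{i,j\ge0}z^{j-i}\operatorname{tr}[W^i\Gamma^{-1}(W^j)^\top]$. The terms with $i=j$ sum to $N$. The matrix $\Gamma^{-1}$ is a uniform limit of polynomials whose monomials contain $W$ and $W^\top$ equally often. By Lemma 1(b) and Eq. (7), the terms with $i\ne j$ therefore sum to $o(N)$, uniformly in $z$. The second factor has average $N$.

Consequently $\operatorname{Tr}Z\mathcal JZ\le513N^2(1+\kappa)^{-2}$. Lemma 6 gives $\operatorname{Tr}Z=\operatorname{tr}\Gamma^{-1/2}\operatorname{tr}F^{-1/2}\ge cN^2$. By the Cauchy–Schwarz inequality,

$$\operatorname{Tr}\mathcal J^{-1}\ge\frac{(\operatorname{Tr}Z)^2}{\operatorname{Tr}Z\mathcal JZ}\ge cN^2(1+\kappa)^2.\qquad\square$$

### 3.3 Weakly coupled networks

**Corollary 1** *For fixed $p$ and sufficiently small $g$, uniformly on $\Omega_N$,*

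$$\mathcal E(W)=\frac{1-(3-2p)g^2+O(g^4)}{p^2}+o(1).$$

*Proof* Hold $\kappa$ fixed. For small $\|W\|$, the operator $(1+\kappa)^2\mathcal J$ is a power series in $W,W^\top$ that converges in norm uniformly in $\kappa$. Its constant term is the identity. The substitution $z\to-z$ shows that it is even in $W$. Since $\|W\|<3g$, it equals $\mathrm{Id}+O(g^2)$, and so $R\cdot N^{-2}\operatorname{Tr}\mathcal J=1+O(g^4)$.

Substitute $\dot\Phi=(z-W)^{-1}H\Phi+\text{adjoint}$ into Eq. (13) and sum over the standard basis. The two terms containing both $H$ and $H^\top$ give products of traces. The other two give single traces, of size $O(N)$. Using $\Phi G\Phi=\Phi-\kappa\Phi G$ and Eq. (8),

$$\frac{\operatorname{Tr}\mathcal J}{N^2}=\oint\frac{\operatorname{tr}\Phi G}N\,\frac{\operatorname{tr}\Phi G\Phi}N+o(1)=p\Big(\frac1{1-g^2}-\kappa p\Big)+o(1).$$

Equation (12) gives $\kappa p=(1-p)[1+(1-2p)g^2]+O(g^4)$. The limit above is therefore $p^2[1+(3-2p)g^2+O(g^4)]$. □

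Complete imaging has information $H\mapsto H\Sigma$ per frame, and hence error $N^{-1}\operatorname{tr}\Sigma^{-1}=1-g^2+O(g^4)+o(1)$. To second order in $g$, sparse imaging thus costs a factor $p^{-2}[1-2(1-p)g^2]$ relative to complete imaging. Equation (1) gives $p^{-2}[1+(1-p)g^2]$. When the whole time series is used, the leading effect of coupling has the opposite sign.

### 3.4 The covariance estimator

A common estimator is $\hat W=\hat\Sigma_1\hat\Sigma_0^{-1}$, where each covariance entry is averaged over the times at which both of its factors were seen. This is the zero-mean form of Eq. (41) of Mishchenko (2016).

**Theorem 3** *Fix $p,g\in(0,1)$, and let $W\in\Omega_N$ with $N$ large. Under the random protocol, $\sqrt T(\hat W-W)$ is asymptotically normal as $T\to\infty$. Its limiting variance, averaged over the entries, is at least*

$$\frac{c\,(1-p)^2}{p^2(1-g)^2}-o(1).$$

*Proof* See Appendix C. □

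At fixed $p$ this bound diverges as $g\to1$, while the optimal error remains at most $c_2/p^3$.

## 4 Discussion and conclusions

For large random linear networks, Theorem 1 answers the question of whether another imaging strategy can converge faster than random sampling. To leading order none can, even if it is designed with approximate knowledge of the weights and reacts to every frame. Protocols can still be worse, because they may spread their information unevenly over the weights. The room for improvement is in the estimator, where Theorem 3 shows that an unbounded factor can be gained.

The inverse cube has a simple interpretation. Appendix B shows that the variance of an unobserved neuron, given the entire sparse recording, is $v=\kappa p/(1-p)$. The optimal error is of order $(v/p)^2$. Far from instability $v$ is of order one. As $g\to1$ it tends to $1/(p+\sqrt p)$, because sparse sampling cannot resolve all the slow fluctuations. These fluctuations obscure both the input and the output of each connection.

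The results have several restrictions. The dynamics are linear, the noise covariance is known, and the imaging budget applies to each frame. The estimator attaining the bound is local, in that it starts from a reference matrix near the truth. The constants in Theorem 2 are not optimized. The distribution of the weights enters only through membership in $\Omega_N$, but strongly structured networks need not belong to that set. Spiking models, and recordings whose length is only proportional to $N$, are not treated here.

## Appendix A: Traces in typical networks

*Proof of Lemma 1* Bai and Yin (1986) proved that $\limsup_N\|W^\ell\|\le(\ell+1)g^\ell$ almost surely for each fixed $\ell$. This gives (a) for any fixed range of powers.

Now fix $d$. Wick's formula writes $E[N^{-1}\operatorname{tr}w]$ as a sum over pairings of the letters. Each pairing identifies some summation indices. It contributes $g^dN^{-d/2-1}$ times one trace of projections for each class of identified indices. There are at most $d/2+1$ classes, with equality exactly for the pairings in Eq. (6). Hence $E[N^{-1}\operatorname{tr}w]=\varphi(w)+O(1/N)$, uniformly in the projections.

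On the convex set $\{\|W\|\le3\}$, the function $N^{-1}\operatorname{tr}w$ is $d3^dN^{-1/2}$-Lipschitz in the Frobenius norm. Compose it with the metric projection onto that set. Because $P(\|W\|>3)$ is exponentially small, this changes its mean by $o(1)$, uniformly in the projections.

The entries of $W$ have variance at most $1/N$. Gaussian concentration therefore bounds the probability that the modified function deviates from its mean by $\eta$ by $2\exp(-c_d\eta^2N^2)$, with $c_d>0$. There are at most $2^{d(N+1)}$ words of length $d$, so a union bound proves (b) for fixed $d$ and $\eta$. Finally, let $d_N\to\infty$ and $\eta_N\to0$ sufficiently slowly. □

*Proof of Lemma 2* The operator $A=\Pi^\perp\Lambda\Pi^\perp+\Pi$ has its spectrum in $[1/K,16]$. Truncate the series $A^{-1}=\frac1{16}\sum_j(I-A/16)^j$ in Eq. (10). This approximates $Q$ and $M$ within $Kr^n$ by polynomials in $\mathbf W,\mathbf W^\top,\Pi$ of degree less than $n$. Their coefficients do not depend on $N$, $W$ or $\Pi$. Each factor moves the time index by at most one, which proves (i).

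For (ii), it suffices to replace $M$ by a single monomial. Its $(s,t)$ block is either zero or a product of letters $W,W^\top$ and projections $P_u$. Reading from left to right, the time label falls by one at each $W$ and rises by one at each $W^\top$. Append $a$ and close the product into a circle.

If the numbers of letters $W$ and $W^\top$ differ, then $\varphi=0$. Otherwise the time labels extend consistently around the circle. Consider a pairing in Eq. (6). Two consecutive gaps of one region are separated by the two ends of a chord and the letters that it encloses. That string contains $W$ and $W^\top$ equally often. All gaps of the region therefore have the same label $u$, and the region contributes either $|S_u|/N$ or $1$. Thus $\varphi$ depends on the schedule only through the sizes $|S_u|$, and Lemma 1(b) proves (ii).

For (iii), let $Q^{[n]}$ be the polynomial approximation to $Q$. Let $P_B$ project onto any set $B$ disjoint from $S_0$, and apply the same argument to $\operatorname{tr}P_BQ^{[n]}_{00}$. The region containing $P_B$ has label $0$ and contributes $|B|/N$ or $0$. Hence

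$$\operatorname{tr}P_BQ^{[n]}_{00}=v_n|B|+o(N)$$

uniformly in $B$, where $v_n$ is a fixed polynomial in finitely many of the fractions $|S_u|/N$.

Take $B$ to be the unobserved neurons whose diagonal entry exceeds $v_n$, and then those whose entry is smaller. This gives $\sum_{i\notin S_0}|(Q^{[n]}_{00})_{ii}-v_n|=o(N)$. In a Bernoulli schedule the fractions converge to $p$. Writing $v_n(p)$ for the value of $v_n$ there, we get

$$\frac1NE\sum_{i\notin S_0}|(Q_{00})_{ii}-v_n(p)|\le Kr^n+o(1).$$

The numbers $v_n(p)$ therefore converge to a limit $v$ with the stated property. Equation (10) gives $(Q_{00})_{ii}\ge1/16$ for $i\notin S_0$, so $v>0$.

For the empty schedule, $Q_{00}=\Sigma$. The same argument applies, and the constant is $\lim N^{-1}\operatorname{tr}\Sigma=(1-g^2)^{-1}$. □

## Appendix B: Calculation of the Fisher information

*Proof of Lemma 4* Let $\mathcal F_n$ be generated by the seed and the first $n$ frames. Let $M^{(n)}$ correspond to the schedule restricted to those frames. It is $\mathcal F_{n-1}$-measurable. By induction on $n$, the law of $X$ given $\mathcal F_n$ is Gaussian, with mean $CM^{(n)}X$ and covariance $C-CM^{(n)}C$.

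Fix $n$ and write

$$\Delta=M^{(n)}-M^{(n-1)},\qquad y=M^{(n-1)}X,\qquad\xi=\Delta X.$$

Since $M^{(n)}CM^{(n-1)}=M^{(n-1)}$, we have $\Delta CM^{(n-1)}=0$ and $\Delta C\Delta=\Delta$. Given $\mathcal F_{n-1}$, the vector $\xi$ is therefore centred Gaussian with covariance $\Delta$. The increment of $(M^{(n)}X)(M^{(n)}X)^\top-M^{(n)}$ is

$$U=\xi y^\top+y\xi^\top+\xi\xi^\top-\Delta,$$

which is a martingale difference. In particular $E[yy^\top]=E\,M^{(n-1)}$. By Eq. (11),

$$\operatorname{Tr}Z\mathcal I_T=\sum_{n=1}^TE\langle V_n,ZV_n\rangle,\qquad V_n=\frac12\sum_{s,t}\mathcal D^*_{s-t}U_{st}.$$

Lemma 2(i) gives $\operatorname{tr}\Delta_{ss}\le KNr^{|s-n|}$ and $E|y_t|^2\le KN$. Consequently

$$E|U_{st}|^2\le KN^2\,r^{\min(|s-n|,|t-n|)}.$$

Together with the decay of $\mathcal D_{s-t}$, this shows that the series for $V_n/N$ converges in $L^2$, uniformly in $N$, $n$ and the protocol. In particular $E|V_n|^2\le KN^2$, which is the first claim.

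Truncate this series, and approximate $Z$ and the $\mathcal D_\ell$ as in the definition of regularity. Up to an arbitrarily small multiple of $N^2$, $E\langle V_n,ZV_n\rangle$ becomes a fixed finite linear combination of terms $E\langle U_{st},aU_{s't'}b\rangle$ with monomials $a,b$. Transposes give nothing new, because $U_{s't'}^\top=U_{t's'}$.

Put $Y=yy^\top+\Delta/2$. Wick's formula gives

$$\begin{aligned}E\big[\langle U_{st},aU_{s't'}b\rangle\mid\mathcal F_{n-1}\big]={}&\operatorname{tr}(a^\top\Delta_{ss'})\operatorname{tr}(bY_{tt'})+\operatorname{tr}(a^\top Y_{ss'})\operatorname{tr}(b\Delta_{tt'})\\&+\operatorname{tr}(a^\top\Delta_{st'}bY_{ts'})+\operatorname{tr}(a^\top Y_{st'}b\Delta_{ts'}).\end{aligned}$$

Each block of $Y$ has expected nuclear norm $O(N)$. The last two terms therefore have expectation $O(N)$.

Compare the first two terms with their values for the reference protocol $S_1=\dots=S_T=\{1,\dots,k\}$. By Lemma 2(ii), each trace involving $\Delta$ differs from its deterministic reference value by $o(N)$, *whichever schedule is realized*. We may replace it by that value at a cost of $o(N^2)$ in expectation.

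The remaining factor is linear in $Y$, and $EY=\frac12E[M^{(n-1)}+M^{(n)}]$. By Lemma 2(ii) again, its expectation differs from the reference value by $o(N)$. Thus $E\langle V_n,ZV_n\rangle$ is the same for all protocols up to $o(N^2)$, uniformly in $n$. Summing over $n$ completes the proof. □

*Proof of Lemma 5* For a schedule independent of the activity, the information is the expectation of the form $\frac12\operatorname{tr}(M\dot CM\dot C)$. Extend the random protocol to all $t\in\mathbb Z$ and define $\mathcal I=E\,\mathcal B(M,M)$. By Lemma 2(i), the contribution of the $t$-th diagonal block to $\mathcal I_T$ differs from $\mathcal I$ by at most $Kr^{\min(t,T-t)}$. Hence $\|\mathcal I_T-T\mathcal I\|\le K$.

For finite $T$, the bound $M\succeq\Pi/K$ gives $\operatorname{tr}(M\dot CM\dot C)\ge|\Pi\dot C\Pi|^2/K^2$. Any two sites are both observed with probability at least $p^2/2$. Therefore

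$$\langle H,\mathcal IH\rangle\ge\frac1K\sum_\ell|\mathcal D_\ell H|^2\ge\frac{|H|^2}K,$$

where the last step uses Eq. (4) and $\Sigma\succeq I$. It remains to compare $\mathcal I$ with $\mathcal J$.

*Step 1: the mean of $M$ for a Bernoulli schedule.* For a site $\alpha$, let $\chi_\alpha$ be its observation indicator and $e_\alpha$ its basis vector. Let $M^\alpha,Q^\alpha$ correspond to the schedule with $\alpha$ removed. Put $v_\alpha=Q^\alpha_{\alpha\alpha}$ and $q_\alpha=(I-M^\alpha C)e_\alpha$. Block inversion gives $M=M^\alpha+\chi_\alpha q_\alpha q_\alpha^\top/v_\alpha$, and so

$$v_\alpha Me_\alpha=\chi_\alpha q_\alpha,\qquad(I-MC)e_\alpha=(1-\chi_\alpha)q_\alpha.$$

The indicator $\chi_\alpha$ is independent of $(q_\alpha,v_\alpha)$. With $\bar M=EM$ and $\kappa'=v(1-p)/p$, it follows that

$$[I-\bar M(C+\kappa')]e_\alpha=\frac{1-p}p\,E[(v_\alpha-v)Me_\alpha].$$

Moreover $(1-p)E|v_\alpha-v|=E[(1-\chi_\alpha)|Q_{\alpha\alpha}-v|]$. By Lemma 2(iii), the squared norms of the displayed vectors sum to $o(N)$ over the sites at time $0$. The operator $\bar M$ is invariant under time shifts. Writing $\bar M(z)$ for its Fourier symbol, Parseval's identity gives

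$$\oint\big|\bar M(z)-(\Phi+\kappa')^{-1}\big|^2=o(N).$$

The diagonal entries of $MC$ are the $\chi_\alpha$, so $\oint\operatorname{tr}\bar M\Phi=pN$. Hence $(u,\kappa)=(p,\kappa')$ solves Eq. (8), and $\kappa'$ equals the value in Eq. (12). In particular, $|\bar M_{st}-G_{st}|^2=o(N)$.

*Step 2: fluctuations.* Let $A$ be deterministic, with $\|A\|\le1$. Changing one indicator at time $u$ changes $M$ by an operator of rank one. By Lemma 2(i), it changes $\operatorname{tr}AM_{st}$ by at most $Kr^{|u-s|}$. The Efron–Stein inequality bounds the variance of this trace by $KN$.

A Bernoulli frame can be turned into a uniform $k$-subset by randomly adding or deleting $O(\sqrt N)$ neurons on average. Doing so in every frame changes the trace by $O(\sqrt N)$ in mean. For the random protocol we conclude that

$$\sup_{\|A\|\le1}E\,|\operatorname{tr}A(M_{st}-G_{st})|=o(N).\tag{16}$$

*Step 3: the information operator.* We have

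$$\mathcal I-\mathcal J=E\,\mathcal B(M-G,M)+E\,\mathcal B(G,M-G).$$

The series (14) converges uniformly in operator norm. An operator on matrices has Frobenius norm at most $N$ times its operator norm, so it suffices to treat one term. Apart from the bounded factors $\mathcal D_\ell$ and their adjoints, such a term is a map $H\mapsto E[AHB]$. Here $A,B$ are bounded blocks, and one of them is a block of $M-G$.

The squared Frobenius norm of this map is $E[\langle A,A'\rangle\langle B,B'\rangle]$, where $(A',B')$ is an independent copy of $(A,B)$. Conditioning on the copy and applying Eq. (16) shows that this is $o(N^2)$. □

## Appendix C: Additional proofs

*Proof of Lemma 6* Let $\theta_L=L^{1/4}e^{-\sqrt L/2}$. We claim that for large $N$, simultaneously for all $L\ge2$, the matrix $W^L$ has at most $3N/\sqrt L$ singular values above $\theta_L$.

For $L$ beyond a threshold depending on $g$, this follows from Eq. (7). For each of the finitely many other $L$, choose $\gamma$ in Eq. (9) so that $h=L^{-1/2}$. Then $1/\gamma\le\theta_L^2$, and Markov's inequality gives $\mu_L([1/\gamma,\infty))\le2/\sqrt L$. This proves the claim.

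For an integer $L_0\ge2$, let $\mathcal V(L_0)$ be the subspace orthogonal to the corresponding right singular vectors for all $L=L_0,2L_0,4L_0,\dots$. Its codimension is at most $11N/\sqrt{L_0}$. By Eq. (7), a unit vector $x\in\mathcal V(L_0)$ satisfies

$$|W^\ell x|\le\ell+2\quad(\ell<L_0),\qquad|W^\ell x|\le(L+2)\theta_L\quad(L\le\ell<2L)\tag{17}$$

for each such $L$. Hence $x^\top\Gamma x\le cL_0^3$. The same construction for $W^\top$ gives a subspace $\mathcal V'(L_0)$ on whose unit vectors $x^\top\Sigma x\le cL_0^3$.

By the min-max principle, for every $\varepsilon\in(0,1)$ each of $\Gamma$ and $\Sigma$ has at most $\varepsilon N$ eigenvalues above $c\varepsilon^{-6}$. This proves the lemma for these two matrices.

For $F$, we use

$$x^\top Fx=\sum_{\ell\ge1}|\Sigma(W^\ell)^\top x|^2+(\Sigma x)^\top\Gamma(\Sigma x).$$

For each $\ell\ge0$, there is a spectral subspace $\mathcal U_\ell$ of $\Sigma$, of codimension at most $N/(8(\ell+1)^2)$, on which $|\Sigma x|\le c(\ell+1)^{12}|x|$. Take $L_0=2^{14}$ and impose

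$$x\in\mathcal V'(L_0),\qquad\Sigma x\in\mathcal V(L_0),\qquad(W^\ell)^\top x\in\mathcal U_\ell\quad\text{for all }\ell\ge0.$$

These conditions define a subspace of codimension at most $(22/128+\pi^2/48)N<N/2$.

For a unit vector in it, the sum is at most $c\sum_\ell(\ell+1)^{24}|(W^\ell)^\top x|^2$. This is bounded by an absolute constant, by Eq. (17) for $W^\top$. The last term is at most $cL_0^3|\Sigma x|^2$, which is also bounded by an absolute constant because $x\in\mathcal U_0$. The min-max principle completes the proof. □

*Proof of Theorem 3* Let $\chi_t$ be the indicator vector of $S_t$, and put $q=k/N$ and $\tilde\chi_t=\chi_t-q\mathbf1$. The process $(X_t,\chi_t)$ is geometrically mixing and has all moments. The central limit theorem and the delta method therefore apply. To first order,

$$\hat W-W=(E_1-WE_0)\Sigma^{-1},\qquad E_1=\frac1{Tq^2}\sum_t(\chi_{t+1}\chi_t^\top)\circ B_t,$$

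where $B_t=X_{t+1}X_t^\top-\Sigma_1$ and $\circ$ is the entrywise product. The matrix $E_0$ is the analogous same-time sum, and each of its terms involves a single $\chi_t$.

Given the activity, the terms $[(\tilde\chi_{t+1}\tilde\chi_t^\top)\circ B_t]\Sigma^{-1}$ are centred. They are orthogonal to each other and to every function of a single $\chi_u$. Their variance is therefore a lower bound on the total.

Now $\operatorname{cov}\chi_t=q(1-q)\frac N{N-1}(I-\mathbf1\mathbf1^\top/N)$ and $E(B_t)_{ij}^2\ge\Sigma_{ii}\Sigma_{jj}$. The limiting variance, averaged over the entries, is thus at least

$$\frac{(1-q)^2}{q^2N^2}\sum_{i,j}\Sigma_{ii}\Sigma_{jj}(\Sigma^{-2})_{jj}-O(1/N).$$

By Lemma 2(iii), this equals

$$\frac{(1-p)^2}{p^2(1-g^2)^2}\cdot\frac{\operatorname{tr}\Sigma^{-2}}N+o(1).$$

Lemma 6 gives $N^{-1}\operatorname{tr}\Sigma^{-2}\ge c$, and $1-g^2\le2(1-g)$. □
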